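# Tractable Full-Likelihood Inference in Time-Since-Infection Models: Data Augmentation with Gamma Infectiousness and Sufficient Daily Reports

Claude

*Autonomous unpublished manuscript*

## Abstract

Time-since-infection (TSI) models estimate the instantaneous reproduction number $R_t$ from surveillance counts. When cases are under-reported and hospital admissions cannot be linked to infections, the likelihood is a sum over all infection curves and all assignments of admissions to infection days. In this study, we show that this sum is tractable when individual infectiousness is gamma distributed, as in the standard model of superspreading.

We take the dispersion, the delay distributions and the reporting model as given. The path of $\log R_t$ is either known or has a log-concave, log-Lipschitz prior on a bounded box. Each daily report must have a log-concave likelihood and meet an explicit precision threshold that does not depend on the length of the series. For binomial reporting, this is a threshold on the count.

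Under these conditions, and for any admission data, the exact posterior of the daily infection intensities and infectiousness totals is log-concave. Posterior sampling and relative approximation of the full likelihood take polynomially many arithmetic operations in the number of days, the counts and the parameter sizes. If daily infections are capped at a fixed multiple of the report precision, data augmentation has a spectral gap bounded away from zero, however long or large the epidemic. Likelihood approximation becomes NP-hard if infectiousness is identical across individuals, or if days without reported cases are allowed.

**Keywords:** Data augmentation; Hospitalization propensity; Log-concavity; Spectral gap; Under-reporting.

## 1. Introduction

Decisions during an epidemic depend on estimates of $R_t$ and on their uncertainty. TSI models obtain both from a renewal equation that relates new infections to earlier ones (Fraser, 2007; Cori et al., 2013). Infections are seldom counted correctly, however, so it is natural to add a more reliable series such as hospital admissions.

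Shi, Zhou and Huang (2024) did this by giving each infection a propensity to be admitted after each possible delay. Because the full likelihood is hard to evaluate, they used a composite likelihood, and they listed overdispersion and faster computation among the remaining problems. Their main model treats infections as observed. Its likelihood then factors into a transmission part and an admission part, and the second does not involve $R_t$. For admissions to correct the estimate of $R_t$, infections must be treated as missing too. This makes the likelihood much harder: a forward recursion must track every infection count within the infectious period, which is 22 days in their application.

Most methods for hidden infections change the likelihood. They make the renewal equation deterministic (Flaxman et al., 2020), match moments (Bracher and Held, 2021), or model delayed reports as independent Poisson counts (Goldwasser et al., 2026). Generating functions give exact answers when the hidden count is a one-dimensional Markov chain (Winner et al., 2017). Data augmentation keeps the exact model (Tanner and Wong, 1987; O'Neill and Roberts, 1999), and a version for the susceptible–infectious–removed model is uniformly ergodic (Morsomme and Xu, 2022). We know of no polynomial bound on the cost of exact-model inference for an under-reported renewal process with a general infectiousness function, even without admissions.

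This study provides such a bound. We use gamma-distributed individual infectiousness (Lloyd-Smith et al., 2005), aggregated by day as in Johnson et al. (2021). For sufficiently precise daily reports, given delay distributions, and a known path $R_t$ or a suitable log-concave prior, we prove three results.

1. After all integer variables are summed out, the posterior is exactly log-concave in suitable coordinates.
2. With a cap on daily infections, data augmentation has an explicit spectral gap governed by the fraction of infections reported.
3. The whole path $R_t$ can be sampled, and the full likelihood approximated, in polynomial time.

These are statements about every data set that meets the conditions. They involve no large-population limit and do not require the model to have generated the data. We also prove that neither individual variation nor the condition on reports can simply be dropped. In particular, the Poisson model is harder in the worst case than its overdispersed extension.

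The closest computational results concern permanents and contingency tables (Jerrum et al., 2004; Chen and Liu, 2026). They handle admissions given the infections, and we use the first for that purpose, but they do not address dependence through transmission. Ascolani and Zanella (2024) obtain dimension-free mixing for hierarchical models by large-sample arguments. The link between missing information and the speed of data augmentation is classical (Liu et al., 1994). Our main step is a global, finite-sample bound on that missing information. It uses the discrete Bochner method of Boudou et al. (2006) and Caputo et al. (2009). A closely related matrix criterion for binary variables, with an application to matchings, is due to Chen et al. (2025).

The following sections give the model, the algorithms and theorems, and examples. Proofs are in the Supplementary Materials.

## 2. Methods

### 2.1 Model and Notations

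Let $I_t$ be the number of infections on day $t=1,\dots,T$, and let $X_t$ be their total infectiousness. The infectiousness function $\omega_1,\dots,\omega_\eta\ge0$ sums to one. A known $\nu_t\ge0$ represents importation and infections before day 1, and we assume $\nu_t+\sum_{s<t}\omega_s>0$. With $X_t=0$ for $t\le0$, put

$$
\Lambda_t=\nu_t+\sum_{s=1}^{\eta}\omega_sX_{t-s},\qquad \lambda_t=R_t\Lambda_t .
$$

Given $R=(R_1,\dots,R_T)$ and the past,

$$
I_t\sim\mathrm{Poisson}(\lambda_t),\qquad X_t\mid I_t\sim\mathrm{Gamma}(\text{shape }kI_t,\ \text{rate }k),
\tag{2.1}
$$

with $X_t=0$ if $I_t=0$. Each infected person then has a negative binomial number of offspring with dispersion $k$. The Poisson TSI model is the case $k=\infty$, where $X_t=I_t$. Unless stated otherwise, $0<k<\infty$.

Admissions follow Shi et al. (2024). Each infection is independently admitted after $s\geq0$ days with probability $\tilde\omega_s$, and never with probability $\tilde\omega_{-1}>0$. Write $w_{tv}=\tilde\omega_{v-t}$ for $t\le v\le T$, $w_{tv}=0$ otherwise, and $q_t=1-\sum_vw_{tv}$. Let $h_{tv}$ count the people infected on day $t$ and admitted on day $v$. We observe

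$$
H_v=B_v+\sum_th_{tv},
$$

where the background admissions $B_v$ are independent $\mathrm{Poisson}(\mu_v)$ variables. The value $\mu_v=0$ is allowed.

We also observe case reports $C_t$, with likelihood $g_t(j)=\mathbb P(C_t\mid I_t=j)$. For continuous reports, $g_t$ is a density rescaled to be at most one. Given $I$, the reports are independent across days, and the reports, the admissions and $(R,X)$ are mutually independent. *Binomial reporting* means $C_t\mid I_t\sim\mathrm{Binomial}(I_t,\rho_t)$.

The path $R$ is either known, or $r=\log R$ has prior density proportional to $e^{-V(r)}$ on the set $R_t^-<R_t<R_t^+$, where $0<R_t^-<R_t^+<\infty$. In the known case we put $R_t^\pm=R_t$. All other parameters are given, and the data are assumed to have positive likelihood.

### 2.2 Full Likelihood Function

For a table $h$, put $J_t=I_t-\sum_vh_{tv}$ and $B_v=H_v-\sum_th_{tv}$. The probability of $(h,H)$ given $I$ is

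$$
F(I,h)=\prod_t\frac{I_t!\,q_t^{J_t}}{J_t!}\prod_{t,v}\frac{w_{tv}^{h_{tv}}}{h_{tv}!}\prod_v\frac{\mu_v^{B_v}e^{-\mu_v}}{B_v!}
\tag{2.2}
$$

if all $J_t,B_v\ge0$, and zero otherwise. Thus $F(I)=\sum_hF(I,h)=\mathbb P(H\mid I)$. This sum has the following concavity property, in which $e_t$ is the $t$th unit vector.

**Lemma 1.** *For every $H$ and $I\in\mathbb N^T$, the matrix with entries*

$$
F(I+e_t)F(I+e_u)-F(I)F(I+e_t+e_u)
$$

*is positive semidefinite.*

We use the continuous coordinates $z=(\lambda,X)$, from which $R_t=\lambda_t/\Lambda_t$ is recovered. Since $\Lambda_t$ is affine in $X$, the set $\mathcal Z$ of admissible $z$ with $X>0$ is convex. When $R$ is known, it is relatively open in a $T$-dimensional affine space. If $g_t(0)=0$ for all $t$, the posterior is

$$
\pi(z,I,h)\propto\Pi(z)\,F(I,h)\prod_t g_t(I_t)\,
\frac{\lambda_t^{I_t}e^{-\lambda_t}}{I_t!}\,
\frac{k^{kI_t}X_t^{kI_t-1}e^{-kX_t}}{\Gamma(kI_t)} .
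\tag{2.3}
$$

Here $\Pi=1$ when $R$ is known. Otherwise $\Pi(z)=e^{-V(r)}/\prod_t\lambda_t$, which includes the Jacobian. We write $\mathbb P(C,H)$ for the full likelihood, averaged over the prior when $R$ is unknown.

## 3. Inference

### 3.1 Estimation

The first algorithm is ordinary data augmentation with missing data $Y=(I,h)$.

**Algorithm 1.** Alternate the following steps.

- **P step.** Draw $z$ from $\pi(z\mid I)$.
- **I step.** Draw $(I,h)$ from $\pi(I,h\mid z)$.

When all $\mu_v>0$, the I step can be replaced by moves of one person at a time. Put $\zeta_{tv}=w_{tv}/(q_t\mu_v)$.

**Algorithm 2.** Run the following moves in continuous time.

- At rate 1, redraw $z$ from $\pi(z\mid I)$.
- Decrease $h_{tv}$ by one at rate $h_{tv}$, and increase it by one at rate $\zeta_{tv}J_tB_v$.
- If $g_t(I_t+1)>0$, increase $I_t$ by one at rate $1+(I_t+1)/k$.
- Decrease $I_t$ by one at rate $(1+I_t/k)\,\pi(z,I-e_t,h)/\pi(z,I,h)$.

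The rates are explicit from (2.3), and the process is reversible with respect to $\pi$.

### 3.2 Finite-Sample Properties

We impose three conditions. None restricts the admission counts.

**Condition 1 (Report precision).** Each $g_t$ is positive exactly on a finite integer interval $[m_t,N_t]$. For some $0<c_t\le m_t$,

$$
\log g_t(j+1)-2\log g_t(j)+\log g_t(j-1)\le-c_t/j^2,\qquad m_t<j<N_t .
$$

A likelihood with larger support may be restricted to such an interval. The posterior is then conditional on $m_t\le I_t\le N_t$. Binomial reporting satisfies Condition 1 with $c_t=m_t=C_t\geq1$ and any cap $N_t$ (Section 4).

**Condition 2 (Prior).** Either $R$ is known, or $V$ is convex and $|V(r)-V(r')|\le L\|r-r'\|_1$.

Set $L=0$ when $R$ is known, and define

$$
D=\begin{cases}1/k,&R\text{ known},\\ \max\{1+L,\ (1+\eta L)/k\},&R\text{ unknown},\end{cases}
\qquad c_*=(k+2)(k+D).
$$

**Condition 3 (Threshold).** $c_t\ge c_*+1$ for every $t$.

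Our bounds are expressed through

$$
\tau_t=\frac{c_t-c_*}{k+2},\qquad \delta=\min_t\frac{\tau_t}{N_t}.
$$

**Theorem 1 (Log-concavity of the posterior).** *Under Conditions 1–3, the function*

$$
\pi(z)\Big/\prod_t(\lambda_tX_t^k)^{\tau_t}
$$

*is log-concave on $\mathcal Z$. In particular, the marginal posterior $\pi(z)$ is strictly log-concave. Moreover,*

$$
\mathrm{Var}(\log R_t\mid C,H)\le\frac{1+1/k}{\min_u\tau_u}\qquad\text{for every }t .
$$

*For binomial reporting with all $C_t\geq c_*+1$, these conclusions also hold without the caps $N_t$.*

**Theorem 2 (Convergence of data augmentation).** *Assume Conditions 1–3.*

*(a) The chain of missing data in Algorithm 1 has spectral gap at least $\delta$. After $j$ sweeps from a state $y$, its total variation distance from the posterior is at most $(1-\delta)^j/\{2\pi(y)^{1/2}\}$.*

*(b) If all $\mu_v>0$ and all $\zeta_{tv}\le1/2$, Algorithm 2 has spectral gap at least $\delta/4$.*

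For example, suppose that reporting is binomial, that $C_t\ge2c_*$, and that at least a fraction $\rho_0$ of each day's infections is known to be reported. We may take $N_t\le C_t/\rho_0$, which gives

$$
\delta\ge\frac{\rho_0}{2k+4}.
\tag{3.1}
$$

This bound does not involve $T$, the size of the epidemic or the admission data. An example in Section S5 shows that the bound in Theorem 2(a) cannot be improved in general by more than a factor of 8.

To state the total cost, say that an instance has *size at most $n$* if:

- $T$, $\eta$, $k$, $1/k$, $L$, $\sum_vH_v$ and all $N_t,\nu_t,\mu_v,R_t^+$ are at most $n$;
- all nonzero values among $\omega_s,\tilde\omega_s,\nu_t,\mu_v,R_t^-,R_t^+-R_t^-$ and $g_t(j)$ are at least $e^{-n}$.

For binomial reporting without caps, the requirements on $N_t$ and $g_t$ are replaced by $C_t\le n$, $1/\rho_t\le n$ and $1-\rho_t\in\{0\}\cup[e^{-n},1]$. Counts are therefore measured by their value. An *operation* is a real arithmetic operation or comparison, a uniform random draw, or an evaluation of $\exp$, $\log$, $\Gamma$, $V$ or $g_t$.

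**Theorem 3 (Polynomial-time inference).** *Under Conditions 1–3, for an instance of size at most $n$ and $0<\epsilon<1$, a number of operations polynomial in $n$ and $1/\epsilon$ suffices to*

*(a) draw $(R,X,I,h)$ within total variation distance $\epsilon$ of the posterior;*

*(b) compute $\mathbb P(C,H)$ with relative error at most $\epsilon$, with probability at least $3/4$.*

*Background admissions are not required. For binomial reporting with all $C_t\geq c_*+1$, caps are not required either.*

**Theorem 4 (Hardness).** *Consider known $R$, binomial reporting without caps, and no admissions. Approximating $\mathbb P(C)$ within a factor of 2 is NP-hard in each of the following cases:*

*(a) $k=\infty$ and all $C_t\ge c$, for any fixed positive integer $c$;*

*(b) $k$ is any fixed positive number and all $C_t\in\{0,1\}$.*

*Apart from the value of $k$ in (a), the hard instances have polynomial size in the sense above.*

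In case (a), a large count can force a weighted sum of earlier integer counts to take one value, which encodes an integer program. In case (b), the difficulty is deciding which of the days without reports had any infections.

## 4. Application to Standard Models

**Reporting.** Exact reporting has $c_t=m_t=N_t=C_t$. For binomial reporting with $C_t\geq1$ and $\rho_t<1$, the second difference in Condition 1 is

$$
\log\Big\{1-\frac{C_t}{j(j+1-C_t)}\Big\}\le-\frac{C_t}{j^2},
$$

so $c_t=C_t$.

A reporting fraction that fluctuates from day to day can be modeled by $\log C_t\sim N(\log(\rho I_t),\varsigma^2)$. For real $j\le e^{1/2}C_t/\rho$, we have $-(\log g_t)''(j)\ge1/(2\varsigma^2j^2)$. Condition 1 then holds on any interval of positive integers in this range, with $c_t=\min\{m_t,1/(2\varsigma^2)\}$.

**Priors.** Independent gamma priors on the $R_t$, as in Cori et al. (2013), satisfy Condition 2 after truncation. Shape 1, scale 5 and $R_t^+=10$ give $L=1$.

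Condition 2 also covers the regression of Shi et al. (2024) with added noise,

$$
\log R_t=Z_t^\top\beta+\theta_0+\theta_1\log R_{t-1}+\varepsilon_t ,
$$

truncated to the box. Take independent Laplace errors of scale $\varsigma$, fix $\theta_1$ and $R_0$, and give $(\beta,\theta_0)$ a log-concave prior. Marginals of log-concave densities are log-concave, so $V$ is convex, and $L=(1+|\theta_1|)/\varsigma$. Without noise, $R$ is known at each parameter value, and Theorem 3(b) evaluates the likelihood of the regression coefficients.

The table gives the resulting thresholds for $\eta=22$.

| Model for $R$ | $k$ | $c_*$ |
|---|---|---|
| Known | 1 | 6 |
| Known | 0.1 | 21.21 |
| Gamma priors, $L=1$ | 1 | 72 |
| Regression, $\theta_1=0.5$, $\varsigma=0.15$ | 1 | 666 |

**Admissions.** Theorem 2(b) applies if all $\mu_v$ are positive and at least $2\max_{s\ge0}\tilde\omega_s/\tilde\omega_{-1}$. At the New York estimates of Shi et al. (2024), a background of 0.4 admissions per day is enough.

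## 5. Discussion

Under Conditions 1–3, under-reporting and unlinked admissions do not force a change of likelihood. The proofs use no property of $\Lambda_t$ beyond its being a positive affine function of earlier $X_u$ with nonnegative coefficients, each $X_u$ entering at most $\eta$ of them. They also do not use the dependence of $w_{tv}$ on $v-t$ alone. Theorems 1 and 2 therefore hold unchanged for interacting regions and for propensities that vary in calendar time.

Several limitations remain. We can evaluate the likelihood at given $\omega$, $\tilde\omega$, $k$ and reporting parameters, but we prove nothing about samplers that also update them. Delayed case reports and days with very low counts are not covered, and strong smoothing priors raise the threshold. The hard instances use extreme values of $R_t$, so the Poisson model may still be tractable on realistic data. Finally, we have neither optimized the polynomial in Theorem 3 nor run numerical experiments.

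## Supplementary Materials

### S1. Proof of Lemma 1

If the $I_t$ were independent $\mathrm{Poisson}(x_t)$ variables, the $H_v$ would be independent Poisson variables with means $\mu_v+\sum_tw_{tv}x_t$. Hence

$$
G(x):=\sum_IF(I)\prod_t\frac{x_t^{I_t}}{I_t!}
\ \propto\ e^{q^\top x}\prod_v\Big(\mu_v+\sum_tw_{tv}x_t\Big)^{H_v},
$$

and $F(I)=\partial^IG(0)$.

Every partial derivative, of any order, of a product of linear forms with nonnegative coefficients is zero or log-concave on the open positive orthant (Gurvits, 2009; Brändén and Huh, 2020, Proposition 2.2 and Theorem 2.30). Apply this to

$$
G_j(x_0,x)=(x_0+q^\top x/j)^j\prod_v\Big(\mu_vx_0+\sum_tw_{tv}x_t\Big)^{H_v}.
$$

The polynomial $f=\partial^IG_j(1,\cdot)$ satisfies $\nabla f\nabla f^\top-f\nabla^2f\succeq0$ on the open orthant, and so also at $x=0$. As $j\to\infty$, the Taylor coefficients of $G_j(1,\cdot)$ converge to those of a positive multiple of $G$. The inequality passes to the limit. ∎

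### S2. A variance inequality on the lattice

Let $\Omega$ be a finite set of nonnegative integer vectors that is closed under decreasing coordinates. Let $p$ be a probability that is positive exactly on $\Omega$. We identify a coordinate $e$ with its unit vector.

Suppose that $d_e(0)=0$ and $d_e(j)-d_e(j-1)>\zeta_e\ge0$ for all positive values $j$ taken by $x_e$. Define

$$
\alpha_e(x)=d_e(x_e+1)\,\frac{p(x+e)}{p(x)}\quad\text{if }x+e\in\Omega,
$$

and $\alpha_e(x)=0$ otherwise. Put $M_{ef}(x)=\alpha_e(x)\{\alpha_f(x)-\alpha_f(x+e)\}$.

**Lemma S1.** *If $M(x)\succeq-\mathrm{diag}(\zeta_e\alpha_e(x))$ for all $x\in\Omega$, then every $\varphi$ satisfies*

$$
\mathrm{Var}_p\,\varphi\le\sum_e\mathbb E_p\Big[\mathbf 1\{x_e\ge1\}\,
\frac{d_e(x_e)}{d_e(x_e)-d_e(x_e-1)-\zeta_e}\,\{\varphi(x)-\varphi(x-e)\}^2\Big].
$$

*Proof.* For a function $\psi$, write $\psi_e(x)=\psi(x+e)-\psi(x)$ and $\psi_{ef}=(\psi_e)_f$. Values outside $\Omega$ will always have coefficient zero. The chain with birth rates $\alpha_e$ and death rates $d_e$ is irreducible and reversible. Its generator is $\mathcal L\psi=U^+-U^-$, where

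$$
U^+(x)=\sum_e\alpha_e(x)\psi_e(x),\qquad U^-(x)=\sum_ed_e(x_e)\psi_e(x-e).
$$

Detailed balance gives, for every function $\phi$,

$$
\mathbb E[d_e(x_e)\phi(x)]=\mathbb E[\alpha_e(x)\phi(x+e)].
\tag{S.1}
$$

Put $\Delta_e=d_e(x_e+1)-d_e(x_e)$ and $\kappa_{ef}=\alpha_e(x)\alpha_f(x+e)$. For $e\ne f$, closure of $\Omega$ gives $\kappa_{ef}=d_e(x_e+1)d_f(x_f+1)p(x+e+f)/p(x)$, so $\kappa$ is symmetric. One use of (S.1) gives

$$
\mathbb E[U^+U^-]=\sum_{e,f}\mathbb E[\kappa_{ef}\,\psi_f(\psi_e+\psi_{ef})].
$$

Since $U^-(x+f)=\Delta_f\psi_f(x)+\sum_ed_e(x_e)\psi_e(x+f-e)$, two uses give

$$
\mathbb E[(U^-)^2]=\sum_f\mathbb E[\alpha_f\Delta_f\psi_f^2]
+\sum_{e,f}\mathbb E[\kappa_{ef}(\psi_e+\psi_{ef})(\psi_f+\psi_{ef})].
$$

Combining these with $\mathbb E[(U^+)^2]=\sum_{e,f}\mathbb E[\alpha_e\alpha_f\psi_e\psi_f]$, we obtain

$$
\begin{aligned}
\mathbb E[(\mathcal L\psi)^2]
&=\sum_{e,f}\mathbb E[\kappa_{ef}\psi_{ef}^2+M_{ef}\psi_e\psi_f]+\sum_e\mathbb E[\alpha_e\Delta_e\psi_e^2]\\
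&\ge\sum_e\mathbb E[\alpha_e(\Delta_e-\zeta_e)\psi_e^2].
\end{aligned}
$$

Choose $\psi$ with $-\mathcal L\psi=\varphi-\mathbb E\varphi$. By reversibility and the Cauchy–Schwarz inequality,

$$
\mathrm{Var}\,\varphi=\sum_e\mathbb E[\alpha_e\psi_e\varphi_e]
\le(\mathrm{Var}\,\varphi)^{1/2}\Big\{\sum_e\mathbb E\frac{\alpha_e\varphi_e^2}{\Delta_e-\zeta_e}\Big\}^{1/2}.
$$

A final use of (S.1) gives the result. ∎

### S3. The conditional variance of the infection curve

Put $\sigma_t=c_t/(k+2)-k=\tau_t+D$. Note that $\sigma_t<m_t$.

**Lemma S2.** *Under Conditions 1–3, for every $z$ and every function $\varphi$ on $\prod_t[m_t,N_t]$,*

$$
\mathrm{Var}\{\varphi(I)\mid z\}\le\sum_t\mathbb E\Big[\mathbf 1\{I_t>m_t\}\,\frac{I_t-\sigma_t}{1+k}\,\{\varphi(I)-\varphi(I-e_t)\}^2\,\Big|\,z\Big].
$$

*In particular, with $\bar I_t=\mathbb E(I_t\mid z)$,*

$$
\mathrm{Cov}(I\mid z)\preceq\mathrm{diag}\Big(\frac{\bar I_t-\sigma_t}{1+k}\Big).
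\tag{S.2}
$$

*Proof.* Both sides are continuous in $\mu$, so we may assume all $\mu_v>0$. Then $F>0$, and

$$
\pi(I\mid z)\propto F(I)\prod_tp_t(I_t),\qquad
p_t(j)=\frac{g_t(j)\{\lambda_t(kX_t)^k\}^j}{j!\,\Gamma(kj)} .
$$

Apply Lemma S1 to $x=I-m$, with $\zeta_t=0$ and death rate $p_t(I_t-1)/p_t(I_t)$. The birth rate is $\mathbf 1\{I_t<N_t\}F(I+e_t)/F(I)$.

The rows and columns of $M$ with $I_t=N_t$ vanish. The rest is a principal submatrix of the matrix in Lemma 1, divided by $F(I)^2$, plus nonnegative diagonal terms where $I_t=N_t-1$. Hence $M\succeq0$.

It remains to check that the death rates increase and to bound the weights. Euler's product for the gamma function gives, for $j\ge2$,

$$
\frac{\Gamma(kj+k)\Gamma(kj-k)}{\Gamma(kj)^2}
=\prod_{i\ge0}\Big\{1-\frac{k^2}{(kj+i)^2}\Big\}^{-1}\ge e^{k/j}.
\tag{S.3}
$$

For $m_t<j<N_t$, the ratio of the death rates at $j+1$ and $j$ is therefore

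$$
\frac{p_t(j)^2}{p_t(j-1)p_t(j+1)}
\ge e^{c_t/j^2}\Big(1+\frac1j\Big)e^{k/j}
\ge1+\frac{1+k}{j}+\frac{c_t}{j^2}.
$$

The weight in Lemma S1 at $I_t=j+1$ is thus at most

$$
1+\frac{j^2}{(1+k)j+c_t}
=\frac1{1+k}\Big\{I_t+k-\frac{c_tj}{(1+k)j+c_t}\Big\}
\le\frac{I_t-\sigma_t}{1+k},
$$

because $c_t\le j$. At $I_t=m_t+1$ the weight is 1, which satisfies the same bound. Linear functions $\varphi$ give (S.2). ∎

### S4. Proof of Theorem 1

The function $V$ extends to a convex function on $\mathbb R^T$ with the same Lipschitz constant. Convolution with a smooth probability kernel preserves both properties and approximates $V$ uniformly. The conclusions of Theorems 1 and 2(a) pass to such limits, so we assume in their proofs that $V$ is smooth.

Fix $z$ and a direction $\xi=(\xi^\lambda,\xi^X)$ tangent to $\mathcal Z$. Put

$$
a_t=\frac{\xi_t^\lambda}{\lambda_t},\qquad b_t=\frac{\xi_t^X}{X_t},\qquad
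Q_t=a_t^2+kb_t^2,\qquad S=\sum_tI_t(a_t+kb_t).
$$

Let $\bar b_t=\sum_{s<t}\omega_sX_{t-s}b_{t-s}/\Lambda_t$. Its coefficients are nonnegative and sum to at most one. Hence $\bar b_t^2\le\sum_{s\le\min(\eta,t-1)}b_{t-s}^2$ and $\sum_t\bar b_t^2\le\eta\sum_tb_t^2$.

When $R$ is unknown, $\partial_\xi r_t=a_t-\bar b_t$ and $\partial_\xi^2r_t=\bar b_t^2-a_t^2$. Convexity of $V$ and $|\partial_tV|\le L$ give

$$
\partial_\xi^2\log\Pi\le(1+L)\sum_ta_t^2+\eta L\sum_tb_t^2 .
$$

For known or unknown $R$, (2.3) now yields

$$
-\partial_\xi^2\log\pi(z,I)
=\sum_t\{I_ta_t^2+(kI_t-1)b_t^2\}-\partial_\xi^2\log\Pi
\ge\sum_t(I_t-D)Q_t .
\tag{S.4}
$$

In particular, $\pi(z\mid I)$ is log-concave.

The score $\partial_\xi\log\pi(z,I)$ equals $S$ plus a term free of $I$. Since $(a_t+kb_t)^2\le(1+k)Q_t$, inequality (S.2) bounds the missing information:

$$
\mathrm{Var}(S\mid z)\le\sum_t(\bar I_t-\sigma_t)Q_t .
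\tag{S.5}
$$

Differentiating the finite sum $\pi(z)=\sum_I\pi(z,I)$ twice gives

$$
\mathcal H(\xi):=-\partial_\xi^2\log\pi(z)
=\mathbb E\{-\partial_\xi^2\log\pi(z,I)\mid z\}-\mathrm{Var}(S\mid z)
\ge\sum_t\tau_tQ_t .
\tag{S.6}
$$

The means $\bar I_t$, which carry all dependence on the admissions, have cancelled. The right side equals $-\partial_\xi^2\log\prod_t(\lambda_tX_t^k)^{\tau_t}$, which proves the first assertion.

We next use the inequality of Brascamp and Lieb (1976), in its form for convex domains (Kolesnikov and Milman, 2017). If a density on an open convex set has a $C^2$ negative logarithm with positive definite Hessian form $\mathcal H$, then every bounded $C^1$ function $\varphi$ satisfies

$$
\mathrm{Var}\,\varphi\le\mathbb E\sup_{\xi\ne0}\frac{(\partial_\xi\varphi)^2}{\mathcal H(\xi)} .
\tag{S.7}
$$

For $\varphi=r_t$, we have $(a_t-\bar b_t)^2\le(1+1/k)(a_t^2+k\bar b_t^2)\le(1+1/k)\sum_uQ_u$. This gives the variance bound.

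For binomial reporting, $\tau_t$ does not depend on the caps. As the caps increase, the posterior densities converge pointwise and in total variation. Since $r_t$ is bounded, both conclusions persist. ∎

### S5. Proof of Theorem 2

**(a)** Let $f$ be a function of $Y$, and put $\varphi(z)=\mathbb E(f\mid z)$. The law of $h$ given $(I,z)$ does not depend on $z$, so $\partial_\xi\varphi=\mathrm{Cov}(f,S\mid z)$. By (S.5) and (S.6),

$$
\mathrm{Var}(S\mid z)\le\sum_t(N_t-\tau_t)Q_t\le(\delta^{-1}-1)\mathcal H(\xi).
$$

The Cauchy–Schwarz inequality and (S.7) give $\mathrm{Var}\,\varphi\le(\delta^{-1}-1)\,\mathbb E\,\mathrm{Var}(f\mid z)$. Therefore

$$
\delta\,\mathrm{Var}\,f\le\mathbb E\,\mathrm{Var}(f\mid z).
\tag{S.8}
$$

The transition operator $f\mapsto\mathbb E\{\mathbb E(f\mid z)\mid Y\}$ is self-adjoint and positive semidefinite, and the right side of (S.8) is its Dirichlet form. Its nontrivial eigenvalues thus lie in $[0,1-\delta]$. The total variation bound follows from the $L^2$ bound.

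**(b)** Fix $z$. Use the coordinates $x_t=N_t-I_t$, and $x_{tv}=h_{tv}$ for pairs with $w_{tv}>0$. The support of $\pi(I,h\mid z)$ is closed under decreasing these coordinates.

Put $\tilde p_t(j)=j!\,p_t(j)$. In Lemma S1, take the death rates $\tilde p_t(I_t+1)/\tilde p_t(I_t)$ and $h_{tv}$. By (2.2), the birth rates are

$$
\alpha_t=\mathbf 1\{I_t>m_t\}\,J_t/q_t,\qquad \alpha_{tv}=\zeta_{tv}J_tB_v .
$$

Rows and columns of $M$ with zero birth rate vanish. For the others, up to additional nonnegative diagonal terms where $I_t=m_t+1$,

$$
\frac{M_{ef}}{\alpha_e\alpha_f}
=\frac{\mathbf 1\{e,f\text{ share infection day }t\}}{J_t}
+\frac{\mathbf 1\{e,f\text{ share admission day }v\}}{B_v}
-\frac{\mathbf 1\{e=f=tv\}}{J_tB_v}.
$$

The first two matrices are positive semidefinite. The hypothesis on $M$ therefore holds with $\zeta_t=0$ and the given $\zeta_{tv}$.

The weight of coordinate $tv$ is $h_{tv}/(1-\zeta_{tv})\le2h_{tv}$. For coordinate $t$, Condition 1 and (S.3) show that consecutive positive death rates have ratio at least $e^{k/(I_t+1)}$. Its weight is thus at most $1+(I_t+1)/k$. Hence, for every $f\in L^2(\pi)$,

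$$
\mathrm{Var}(f\mid z)\le2\mathcal E_z(f),
$$

where $\mathcal E_z$ is the Dirichlet form of the one-person moves.

Let $P_1$ and $P_2$ be conditional expectation given $z$ and given $Y$, acting on functions of mean zero. By (S.8), $\|P_1P_2\|\le\gamma:=(1-\delta)^{1/2}$. With $A=\|P_1f\|^2+\|P_2f\|^2$,

$$
A=\langle f,P_1f+P_2f\rangle\le\|f\|\{(1+\gamma)A\}^{1/2},
$$

so $A\le(1+\gamma)\|f\|^2$. The Dirichlet form of Algorithm 2 consequently satisfies

$$
\mathbb E\,\mathrm{Var}(f\mid Y)+\mathbb E\,\mathcal E_z(f)
\ge\tfrac12(2\|f\|^2-A)\ge\tfrac12(1-\gamma)\|f\|^2\ge\tfrac\delta4\|f\|^2 .\qquad∎
$$

**Sharpness of (a).** Take $T=\nu_1=1$, no admissions, $V=0$, binomial reporting with $\rho\le1/2$, and $N_1=\lceil2C_1/\rho\rceil$. As the prior box expands, the posterior of $I_1$ tends to the law proportional to $\binom{j-1}{C_1-1}(1-\rho)^j$ on $[C_1,N_1]$. As $C_1\to\infty$, its mean and variance are asymptotic to $C_1/\rho$ and $C_1(1-\rho)/\rho^2$.

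By (S.2), the test function $I_1$ bounds the limiting gap above by $\rho/\{(1+k)(1-\rho)\}$. Meanwhile $\delta\to\rho/(2k+4)$. The ratio is less than 8.

### S6. Proof of Theorem 3

We use two known results. In each, the failure probability, the relative error and the total variation error are at most $\epsilon$, at cost polynomial in $d$, $A$ and $1/\epsilon$.

- **(F1)** For a nonnegative $d\times d$ matrix with nonzero entries in $[e^{-A},e^A]$ and positive permanent, one can approximate the permanent and sample a permutation proportionally to its weight (Jerrum et al., 2004).
- **(F2)** Suppose that a convex body in $\mathbb R^d$ has a membership test, contains a given ball of radius $e^{-A}$, and has diameter at most $e^A$. For an evaluable log-concave $f$ on it with $|\log f|\le A$, one can approximate $\int f$ and sample proportionally to $f$ (Lovász and Vempala, 2006).

Below, "poly" denotes a polynomial in $n$ and $1/\epsilon$ that may change between occurrences.

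**Reductions.** Let $W(I)$ be the probability of the curve $I$ under (2.1) and the prior. Integrating only over $X\in[1,2]^T$ shows that $W(I)\ge e^{-\mathrm{poly}}$ whenever all $1\le I_t\le\mathrm{poly}$. Every such configuration $(I,h)$ of positive weight therefore has weight at least $e^{-\mathrm{poly}}$. In particular, $\mathbb P(C,H)\ge e^{-\mathrm{poly}}$.

This also holds for binomial reporting without caps. Deleting unadmitted infections from a feasible configuration gives one with $I_t=\max(C_t,\sum_vh_{tv})\le n$. Configurations with some $I_t>N$ have total weight at most

$$
\sum_t\sup_{j>N}j^{C_t}(1-\rho_t)^{j-C_t}.
$$

A polynomial cap $N$ thus changes the posterior and the relative likelihood by an arbitrarily small fixed fraction of $\epsilon$.

Next replace each zero $\mu_v$ by $e^{-A_0}$. This changes the joint law by at most $Te^{-A_0}$ in total variation, which is negligible relative to $\mathbb P(C,H)$ for a large enough polynomial $A_0$. We may now assume finite caps and $F(I)\ge e^{-\mathrm{poly}}$ on the whole box.

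**The P step.** Restrict $X$ to $[e^{-A_1},A_1]^T$. Poisson probabilities are at most one, so the part of $W(I)$ that is lost is at most

$$
\sum_t\mathbb P\{\mathrm{Gamma}(kI_t,k)\notin[e^{-A_1},A_1]\}.
$$

This is negligible relative to $W(I)$ for a large enough polynomial $A_1$.

The closure of the restricted domain is a convex body in its affine span. It contains a ball of radius $e^{-\mathrm{poly}}$ around the point $X_t=1$, $\lambda_t=(R_t^-+R_t^+)\Lambda_t/2$. On this body, the density is log-concave by (S.4), and its logarithm has polynomial range. Hence (F2) implements the P step. It also approximates $W(I)$, after a second application to normalize the prior if $R$ is unknown.

**Evaluating $F$.** Form a matrix with one row per admission, one column per infection, and one private column per admission. An admission on day $v$ has entry $w_{tv}/q_t$ for each infection on day $t$. It has entry $\mu_v$ in its private column and zero in the other private columns.

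The number of injective maps from rows to permitted columns that produce a given table $h$ is

$$
\prod_v\frac{H_v!}{B_v!\prod_th_{tv}!}\prod_t\frac{I_t!}{J_t!}.
$$

Pad the matrix to a square with rows of ones. By (2.2), its permanent is an explicit multiple of $F(I)$, and a weighted permutation induces the law of $h$ given $(I,H)$. Thus (F1) approximates $F(I)$ and samples $h$.

**The I step.** Let $N=\max_tN_t$. For $z$ in the restricted domain, run the reversible chain on the box that decreases each $I_t>m_t$ at rate $N$ and increases $I_t$ at rate $N\pi(I+e_t\mid z)/\pi(I\mid z)$. By Lemma S2, its gap is at least 1. Every state has probability at least $e^{-\mathrm{poly}}$, so a polynomial running time suffices.

The total rate of decreases is at most $TN$, and the number of increases exceeds the number of decreases by at most $TN$. We may therefore stop after polynomially many jumps at negligible cost in total variation. Replacing the rates by estimates with relative error $\epsilon'$ changes the joint law of each holding time and jump by $O(\epsilon')$. Taking $1/\epsilon'$ to be a large enough polynomial implements the I step.

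**Sampling.** We have $1/\delta\le\mathrm{poly}$, and every feasible $y$ has $\pi(y)\ge e^{-\mathrm{poly}}$. Start from $I=m$ and $h=0$. By Theorem 2(a), polynomially many sweeps followed by a P step give the required accuracy. The errors of the individual steps add, and each can be made inverse polynomially small. This proves (a).

**The likelihood.** Restricting a $g_t$ to one point of its support preserves Conditions 1–3. We can thus sample with any initial segment of $I$ fixed.

For $t=1,\dots,T$, fix $I_1^*,\dots,I_{t-1}^*$, draw polynomially many independent samples, and let $I_t^*$ be the most frequent value of $I_t$. By Hoeffding's inequality and a union bound, with probability at least $0.9$ all frequencies are within $\epsilon/(20TN)$ of the true conditional probabilities. Each selected frequency is at least $1/N$. Their product therefore estimates $\pi(I^*)$ with relative error at most $\epsilon/4$. The identity

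$$
\mathbb P(C,H)=\frac{W(I^*)\,F(I^*)\prod_tg_t(I_t^*)}{\pi(I^*)}
$$

then proves (b). ∎

### S7. Proof of Theorem 4

We reduce from exact cover by 3-sets, which is NP-complete (Garey and Johnson, 1979). The input consists of triples $S_1,\dots,S_K$ with union $\{1,\dots,3\ell\}$. The question is whether $\ell$ of them cover this set. We may assume that $K$ is large.

Call days $1,\dots,K$ *set days*, days $t_i=(K+1)(i+1)$ for $1\le i\le3\ell$ *element days*, and all other days *filler days*. Let $T=t_{3\ell}=O(K^2)$. Put $\omega_s=1/(3K)$ at the lags $s=t_i-j$ with $i\in S_j$, and zero elsewhere.

The difference $t_i-j$ determines $(i,j)$, exceeds $K$, and is not divisible by $K+1$. Hence no set day influences another, and no element day influences another. Set day $j$ directly influences day $t_i$ exactly when $i\in S_j$. Take $\rho_t=1/2$ on set days and $\rho_t=1$ elsewhere.

**(a)** Let $M=K^5$ and $\nu_t=1$. Set $C_t=M$ on element days and $C_t=c$ elsewhere. Take $R_t=2$ on set days and $R_t=1/M$ on filler days.

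The unreported counts $U_j$ on set days are independent $\mathrm{Poisson}(1)$ variables, independent of the reports on those days. With $y_i=\sum_{j:\,i\in S_j}U_j$,

$$
\Lambda_{t_i}=\Lambda_i^*+\frac{y_i-1}{3K},\qquad
\Lambda_i^*=1+c\sum_{s<t_i}\omega_s+\frac1{3K}\in[1,c+2].
$$

Take $R_{t_i}=M/\Lambda_i^*$. The likelihood is the expectation over $U$ of a product of Poisson probabilities. The factor of day $t_i$ is

$$
\frac{M^Me^{-M}}{M!}\,e^{-M(x_i-1-\log x_i)},\qquad x_i=\Lambda_{t_i}/\Lambda_i^* .
$$

If there is no exact cover, every $U$ has some $y_i\ne1$. Then $|x_i-1|\ge1/\{3K(c+2)\}$, and

$$
\mathbb P(C)\le\exp\{-K^3/(36(c+2)^2)\}.
$$

If there is an exact cover, keep only the term in which $U$ is its indicator. Then all $x_i=1$, and every filler mean lies in $[1/M,2]$. Hence $\mathbb P(C)\ge\exp\{-O_c(K^2\log K)\}$. For large $K$, an approximation within a factor of 2 separates the two cases.

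**(b)** Let $\epsilon=2^{-K^3}$. On element days take $\nu_t=0$ and $C_t=1$. Elsewhere take $\nu_t=1$ and $C_t=0$. Put $R_t=2\epsilon$ on set days and $R_t=1$ elsewhere, so the $U_j$ are independent $\mathrm{Poisson}(\epsilon)$ variables.

The data can occur only if the triples with $U_j\ge1$ form a cover. Without an exact cover, this requires at least $\ell+1$ triples, so $\mathbb P(C)\le2^K\epsilon^{\ell+1}$.

With an exact cover, restrict to its indicator and to the event that the $4\ell$ nonzero $X_t$ lie in $[1,2]$. All Poisson means are then at most 3, and those of element days are at least $1/(3K)$. Hence $\mathbb P(C)\ge\epsilon^\ell\exp\{-O_k(K^2)\}$, and the two cases are again separated. ∎
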